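# Convergence of the Deep Parametric PDE Method: A Proof Without Parabolic Regularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the convergence theorem of Glau and Wunderlich for the deep parametric PDE method. The theorem says that neural networks can make the least-squares loss of a parametric parabolic problem arbitrarily small, and that this loss bounds the error. The original proof rests on two isomorphism theorems of Lions and Magenes and on Hornik's approximation theorem. We use none of them. Instead of approximating the solution, we show that only zero is orthogonal to the data generated by networks. The error bound is one energy estimate. The proof also covers Lipschitz domains and square-integrable initial values, and needs no compatibility condition.

## 1 Introduction

The deep parametric PDE method of Glau and Wunderlich [11] trains one network for a family of parabolic equations by minimising their residuals. Its justification is a convergence result in two parts [11, Theorems 1 and 2]: the infimum of the loss over single-layer networks is zero, and the squared $L^2$-error is at most a constant times the loss.

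Since the loss contains second derivatives, it is natural to prove that the solution has such derivatives and then to approximate them. This is the expensive step, because it requires parabolic regularity up to the boundary. It can be avoided. Networks of arbitrary width form a linear space and the equation is linear, so the first part is a question about an orthogonal complement in the Hilbert space of data. We answer it without reference to the solution.

### 1.1 Literature Review

The proof in [11] adapts the analysis of the deep Galerkin method [19]. It takes $H^{2,1}$-regularity and stability from [16, Chapter 4, (15.39) and (15.38)], and handles the parameter by the analyticity of operator inversion. It then approximates the solution by a smooth function, and that function by a network [12].

Related later analyses also start from regularity or assume a substitute for it. The abstract framework of [18] postulates a stability estimate and a sequence with vanishing residuals. The parabolic estimates in [20], which allow an $L^2$ boundary penalty, build on [16]. The bounds for Kolmogorov equations in [5] concern classical solutions. Rougher situations are treated in [10], for elliptic problems on non-convex Lipschitz domains, and in [4], for a one-dimensional equation with incompatible data. We know of no earlier proof of the full result of [11] that avoids regularity theory up to the boundary.

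The individual devices used below are classical. Proving density through annihilators is the method of Cybenko [3] and Hornik [12]. Its counterpart for PDEs is the completeness theory going back to Fichera; see [2] for polynomial solutions of parabolic equations with constant coefficients. The link between dense range and the adjoint problem is applied to critical points of residual losses in [6]. Obtaining monomials by differentiating in the weights is taken from [15]. The commutator bound in Lemma 1 is due to Friedrichs [8], and integrating in time to prove uniqueness of weak solutions is familiar from [14, Chapter III]. The proof of Theorem 2 is the usual energy method. Our contribution is to combine these devices so that the regularity theory drops out.

### 1.2 Main Contribution

- We prove both parts of the convergence result of [11]. Beyond elementary analysis, we use only the Weierstrass theorem and the three basic facts on Sobolev spaces in Section 2.2. No theorem on PDEs or on neural networks is quoted.
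- Parabolic regularity is replaced by one mollifier computation. No anisotropic trace theory, interpolation or parameter-dependent solution operator appears.
- The shorter argument needs fewer assumptions. It covers the hypercube used for option pricing in [11], which the theorems there exclude, as well as discontinuous payoffs.

Section 2 contains the setting and all proofs. Section 3 specialises them to option pricing, and Section 4 concludes.

## 2 Convergence of the Method

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, $Q=(0,T)\times\Omega$ and $\Sigma=(0,T)\times\partial\Omega$. Let $\mathcal P\subset\mathbb R^k$ be compact and of positive measure. For $\mu\in\mathcal P$, the problem is

$$
\partial_tu+A_\mu u=f(\mu)\ \text{ in }Q,\qquad u(0)=g(\mu)\ \text{ in }\Omega,\qquad u=u_\Sigma(\mu)\ \text{ on }\Sigma,
\tag{1}
$$

where

$$
A_\mu=-\sum_{i,j}a_{ij}(x;\mu)\,\partial_i\partial_j+\sum_i a_i(x;\mu)\,\partial_i+a_0(x;\mu).
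$$

All functions are real. For each $\mu$, the matrix $(a_{ij})$ is Lipschitz continuous and positive definite on $\overline\Omega$, and $a_0,\dots,a_d\in L^\infty(\Omega)$. These bounds need not be uniform in $\mu$. The regularity of the coefficients is left implicit in [11]. The theory [16] invoked there is set up for smooth coefficients, which are included here, whether or not the operator is in divergence form.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the spatial $L^2$ product and norm, and $\langle\cdot,\cdot\rangle$ for the pairing of $H^{-1}(\Omega)$ with $H^1_0(\Omega)$. As usual, $A_\mu$ maps $H^1(\Omega)$ boundedly to $H^{-1}(\Omega)$ through

$$
\langle A_\mu v,z\rangle=\sum_{i,j}\big(\partial_jv,\partial_i(a_{ij}z)\big)+\sum_i(a_i\partial_iv,z)+(a_0v,z).
$$

Taking $v=z$ and applying Young's inequality to the mixed terms gives $\alpha,\gamma>0$, depending on $\mu$, with

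$$
\langle A_\mu z,z\rangle\ge\alpha\|z\|_{H^1(\Omega)}^2-\gamma\|z\|^2,\qquad z\in H^1_0(\Omega).
\tag{2}
$$

### 2.1 Loss Function and Networks

We collect the three conditions in (1) by setting

$$
Y=L^2(Q)\times L^2(\Omega)\times H^{1/2}(\Sigma),\qquad R_\mu v=\big(\partial_tv+A_\mu v,\ v(0),\ v|_\Sigma\big),\qquad F=(f,g,u_\Sigma).
$$

A solution of (1) is a function

$$
u(\mu)\in W:=L^2(0,T,H^1(\Omega))\cap H^1(0,T,H^{-1}(\Omega))
$$

with $R_\mu u(\mu)=F(\mu)$. The $H^{2,1}$-solutions considered in [11] belong to this class. The loss is

$$
\mathcal J(v)=\int_{\mathcal P}\|R_\mu v(\mu)-F(\mu)\|_Y^2\,\mathrm d\mu .
$$

This is the loss in the theorems of [11], except that its three terms are normalised there by the sizes of their domains. Such fixed positive factors affect only constants.

Let $\psi\in C^\infty(\mathbb R)$ be any activation function that is not a polynomial, for example $\tanh$. With $\xi=(t,x,\mu)\in\mathbb R^n$ and $n=1+d+k$, the single-layer networks form the linear space

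$$
\mathcal C=\operatorname{span}\{\xi\mapsto\psi(\omega\cdot\xi+b):\ \omega\in\mathbb R^n,\ b\in\mathbb R\}.
$$

### 2.2 Tools from Sobolev Spaces

We use three textbook facts.

**(S1)** Smooth functions on $\mathbb R^{1+d}$ are dense in $H^1(Q)$. The traces $v\mapsto v(0)\in L^2(\Omega)$ and $v\mapsto v|_\Sigma\in H^{1/2}(\Sigma)$ are bounded on $H^1(Q)$, and the second has a bounded right inverse. See [9] and [17, Chapter 3].

**(S2)** A function belongs to $H^1_0(\Omega)$ if it lies in $H^1(\Omega)$ and has trace zero, or equivalently if its extension by zero lies in $H^1(\mathbb R^d)$. See [1, Theorem 5.29] and [17, Chapter 3].

**(S3)** If $z\in W\cap L^2(0,T,H^1_0(\Omega))$, then $z\in C([0,T],L^2(\Omega))$, and $\|z\|^2$ is absolutely continuous with derivative $2\langle\partial_tz,z\rangle$. See [7, Section 5.9.2].

The following lemma takes the place of the regularity theory. Its test functions need not vanish on $\partial\Omega$. This lets us work in the whole space and ignore the boundary until the last line.

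**Lemma 1.** *Fix $\mu$ and let $w\in L^2(\Omega)$. If $|(w,A_\mu\varphi)|\le C\|\varphi\|_{H^1(\Omega)}$ for all $\varphi\in C^\infty(\mathbb R^d)$, then $w\in H^1_0(\Omega)$.*

*Proof.* The lower-order terms satisfy a bound of the same form, so we may drop them. Extend $w$ by zero and the $a_{ij}$ to Lipschitz functions on $\mathbb R^d$. The extended matrix has an ellipticity constant $\theta>0$ in a neighbourhood of $\overline\Omega$. Products and norms are now taken over $\mathbb R^d$.

Let $\eta_\delta=\delta^{-d}\eta(\cdot/\delta)$ be a standard even mollifier. Put $w_\delta=\eta_\delta*w$ and choose $\varphi=\eta_\delta*w_\delta$, so that $\|\varphi\|_{H^1}\le\|w\|+\|\nabla w_\delta\|$. Since $\partial_i\eta_\delta$ is odd,

$$
(w,A_\mu\varphi)=\sum_{i,j}\big(\partial_i\eta_\delta*(a_{ij}w),\ \partial_jw_\delta\big)=\sum_{i,j}\big(a_{ij}\partial_iw_\delta+r_{ij},\ \partial_jw_\delta\big),
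$$

where

$$
r_{ij}(x)=\int\partial_i\eta_\delta(y)\,\big(a_{ij}(x-y)-a_{ij}(x)\big)\,w(x-y)\,\mathrm dy .
$$

Young's convolution inequality gives $\|r_{ij}\|\le\operatorname{Lip}(a_{ij})\,\|w\|\int|y|\,|\nabla\eta_\delta(y)|\,\mathrm dy$, and the last integral does not depend on $\delta$. For small $\delta$, the hypothesis therefore yields

$$
\theta\|\nabla w_\delta\|^2\le C'\,(1+\|\nabla w_\delta\|)
$$

with $C'$ independent of $\delta$. Thus $w_\delta$ is bounded in $H^1(\mathbb R^d)$, and its $L^2$-limit $w$ lies in $H^1(\mathbb R^d)$. Now apply (S2). ∎

### 2.3 Approximation Properties

The first theorem shows that the loss can be made small. It contains [11, Theorem 1], where $\partial\Omega$ is smooth and $F$ is a continuous map from $\mathcal P$ to the smaller space $L^2(Q)\times H^1(\Omega)\times H^{3/2,1}(\Sigma)$, subject to a compatibility condition.

**Theorem 1.** *Let $F\in L^2(\mathcal P,Y)$, and let $\mu\mapsto A_\mu$ be continuous in the operator norm from $H^2(\Omega)$ to $L^2(\Omega)$. Then for every $\varepsilon>0$ there is a network $v\in\mathcal C$ with $\mathcal J(v)<\varepsilon$.*

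*Proof.* Let $B$ be a closed box containing $Q\times\mathcal P$. By the assumption on $A_\mu$ and (S1), the formula $(Rv)(\mu)=R_\mu v(\mu)$ defines a bounded linear map $R\colon C^2(B)\to L^2(\mathcal P,Y)$. As $\mathcal J(v)$ is the squared distance from $Rv$ to $F$, it suffices to show that the linear space $R\,\mathcal C$ is dense. Let $y\in L^2(\mathcal P,Y)$ be orthogonal to it. We prove that $y=0$.

*Step 1: removing the network and the parameter.* The functional $\Lambda(v)=(y,Rv)_{L^2(\mathcal P,Y)}$ is bounded on $C^2(B)$ and vanishes on each function $\psi(\omega\cdot\xi+b)$. As an element of $C^2(B)$, this function depends smoothly on $\omega$. Applying $\partial_\omega^\kappa$ at $\omega=0$ gives

$$
\psi^{(|\kappa|)}(b)\,\Lambda(\xi^\kappa)=0\qquad\text{for all }b\in\mathbb R\text{ and all multi-indices }\kappa .
$$

No derivative of $\psi$ vanishes identically, so $\Lambda$ vanishes on all polynomials.

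Hence, for each monomial $m(t,x)$, the function $\mu\mapsto(y(\mu),R_\mu m)_Y$ is orthogonal in $L^2(\mathcal P)$ to all polynomials in $\mu$, and so is zero almost everywhere. There are countably many $m$, so one null set serves for all. Fix $\mu$ outside it and write $A=A_\mu$ and $y(\mu)=(p,q,h)$. By the Weierstrass theorem, polynomials are dense in $C^2$ on a box. Therefore

$$
\int_0^T(p,\partial_tv+Av)\,\mathrm dt+(q,v(0))+(h,v|_\Sigma)_{H^{1/2}(\Sigma)}=0\qquad\text{for all }v\in C^2(\mathbb R^{1+d}).
\tag{3}
$$

*Step 2: the interior component.* For $s\in[0,T]$, set

$$
w(s)=\int_0^T(t-s)_+^3\,p(t)\,\mathrm dt .
$$

Then $w\in C^1([0,T],L^2(\Omega))$ and $w(T)=0$, and the fourth weak derivative of $w$ is $6p$. For $\varphi\in C^\infty(\mathbb R^d)$, the function $v(t,x)=(t-s)_+^3\varphi(x)$ is of class $C^2$ and vanishes at $t=0$. Inserting it in (3) gives

$$
(w(s),A\varphi)=(w'(s),\varphi)-(h,v|_\Sigma)_{H^{1/2}(\Sigma)} .
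\tag{4}
$$

Since $\|v\|_{H^1(Q)}\le C\|\varphi\|_{H^1(\Omega)}$, (S1) bounds the modulus of the right-hand side by a multiple of $\|\varphi\|_{H^1(\Omega)}$. Lemma 1 shows that $w(s)\in H^1_0(\Omega)$.

For $\varphi\in C_c^\infty(\Omega)$, equation (4) reads $\langle A\varphi,w(s)\rangle=(w'(s),\varphi)$. Letting $\varphi\to w(s)$ in $H^1_0(\Omega)$ and using (2), we obtain

$$
(w'(s),w(s))=\langle Aw(s),w(s)\rangle\ge-\gamma\|w(s)\|^2 .
$$

So the non-negative function $e^{2\gamma s}\|w(s)\|^2$ is non-decreasing and vanishes at $s=T$. Hence $w=0$, and thus $p=0$.

*Step 3: the other components.* Taking $v(t,x)=\varphi(x)$ with $\varphi\in C_c^\infty(\Omega)$ in (3) now gives $q=0$. What remains of (3) says that $h$ is orthogonal to the traces of all smooth functions. These are dense in $H^{1/2}(\Sigma)$ by (S1), so $h=0$. ∎

The second theorem bounds the error by the loss. It contains [11, Theorem 2] and also controls the spatial gradient of the error. Solvability of (1) comes out of the proof, so it need not be quoted.

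**Theorem 2.** *In addition to the assumptions of Theorem 1, let $\mu\mapsto A_\mu$ be continuous in the operator norm from $H^1(\Omega)$ to $H^{-1}(\Omega)$. Then (1) has a unique solution $u(\mu)\in W$ for almost every $\mu$, and there is a constant $c<\infty$ such that*

$$
\|u-v\|^2_{L^2(Q\times\mathcal P)}\le\int_{\mathcal P}\|u(\mu)-v(\mu)\|^2_{L^2(0,T,H^1(\Omega))}\,\mathrm d\mu\le c\,\mathcal J(v)
$$

*for every $v\in L^2(\mathcal P,W)$ of finite loss, and in particular for every $v\in C^\infty(\overline Q\times\mathcal P)$.*

*Proof.* If (2) holds at $\mu_0$, it holds with $\alpha/2$ in place of $\alpha$ whenever $\|A_\mu-A_{\mu_0}\|_{H^1\to H^{-1}}\le\alpha/2$. By compactness, we may choose $\alpha$, $\gamma$ and a bound for $\|A_\mu\|_{H^1\to H^{-1}}$ that work for all $\mu$. The constants $C$ below are then independent of $\mu$.

Let $e\in W$ with $R_\mu e\in Y$. By (S1), there is $\ell\in H^1(Q)$ with $\ell|_\Sigma=e|_\Sigma$ and $\|\ell\|_{H^1(Q)}\le C\|R_\mu e\|_Y$. By (S2), the difference $z=e-\ell$ lies in $W\cap L^2(0,T,H^1_0(\Omega))$. Put

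$$
G=\partial_tz+A_\mu z=(\partial_te+A_\mu e)-\partial_t\ell-A_\mu\ell .
$$

Then $\|G\|_{L^2(0,T,H^{-1}(\Omega))}+\|z(0)\|\le C\|R_\mu e\|_Y$. From (S3), (2) and Young's inequality,

$$
\frac{\mathrm d}{\mathrm dt}\|z\|^2=2\langle G,z\rangle-2\langle A_\mu z,z\rangle\le\alpha^{-1}\|G\|^2_{H^{-1}(\Omega)}-\alpha\|z\|^2_{H^1(\Omega)}+2\gamma\|z\|^2 .
$$

Multiplying by $e^{-2\gamma t}$ and integrating over $(0,T)$ gives $\|z\|_{L^2(0,T,H^1(\Omega))}\le C\|R_\mu e\|_Y$. Adding $\ell$ back, we find

$$
\|e\|_{L^2(0,T,H^1(\Omega))}\le C\|R_\mu e\|_Y .
\tag{5}
$$

In particular, solutions are unique. For existence, Theorem 1 provides networks $v_j$ with $\sum_j\mathcal J(v_j)<\infty$, so that $R_\mu v_j(\mu)\to F(\mu)$ in $Y$ for almost every $\mu$. For such $\mu$, the sequence $v_j(\mu)$ is Cauchy in $L^2(0,T,H^1(\Omega))$ by (5). It is then Cauchy in $W$, because $\partial_tv_j=(\partial_t+A_\mu)v_j-A_\mu v_j$. The limit $u(\mu)$ solves (1), and is measurable in $\mu$ as an almost everywhere limit of continuous functions.

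Finally, apply (5) to $e=u(\mu)-v(\mu)$, square, and integrate over $\mathcal P$. ∎

Together, the two theorems show that every minimising sequence for $\mathcal J$ in $\mathcal C$ converges to $u$.

## 3 Consequences for Option Pricing

In logarithmic prices, the Black–Scholes operator is

$$
A_\mu=r-\sum_i\Big(r-\frac{\sigma_i^2}{2}\Big)\partial_i-\frac12\sum_{i,j}\rho_{ij}\sigma_i\sigma_j\,\partial_i\partial_j .
$$

Suppose that the rate, volatilities and correlations are continuous in $\mu$, with $\sigma_i>0$ and $(\rho_{ij})$ positive definite. Then both continuity assumptions hold. The coefficients are constant in $x$, so the terms $r_{ij}$ in Lemma 1 are zero.

Theorems 1 and 2 apply on the hypercube $\Omega=(x_{\min},x_{\max})^d$, for any payoff in $L^2(\Omega\times\mathcal P)$ and any boundary values in $L^2(\mathcal P,H^{1/2}(\Sigma))$. This includes basket calls. It also includes digital options, whose payoffs are in general not in $H^1(\Omega)$.

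The implementation in [11] adds a fixed smooth localisation $\hat u$ to the network. Applying Theorem 1 to the data $F-R\hat u$ shows that the loss also has infimum zero on $\hat u+\mathcal C$.

## 4 Conclusions

Convergence of the deep parametric PDE method does not depend on second derivatives of the solution. Both parts come from the elementary inequality (2). Used backwards in time, it shows that networks generate a dense set of data. Used forwards in time, it bounds the error by the loss.

Like the theorems of [11], these statements concern the exact loss on a bounded domain with an active boundary term. They give no rate in the network width and do not address quadrature or training. For approximation rates, see the follow-up work [13].
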